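# Minimax sequential subspace change-point detection from a few steered projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential detection of a rank-$r$ subspace emerging from white Gaussian noise in $\mathbb R^k$. The noise power and signal strengths are known, the orientation is unknown, and the detector takes $m$ adaptively chosen linear measurements of each sample. With these parameters fixed and the average run length $\gamma\to\infty$, we find the minimax detection delay up to an additive constant for every $m>r$. For rank one, it exceeds the delay of the oracle CUSUM by $\frac{(k-1)^2}{2(m-1)\mathsf I}\log\log\gamma+O(1)$, where $\mathsf I$ is the Kullback–Leibler number. For $m=r$ the excess is of order $\sqrt{\log\gamma}$. Hence, in rank one, the order of excess obtained for Subspace-CUSUM with complete data is the optimal order for a single measurement, and two measurements reduce it to $\log\log\gamma$.

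## 1. Introduction

A coherent source that appears before a sensor array adds a low-rank term to the covariance of the data. Xie, Moustakides and Xie [1] detect such an *emerging subspace* with Subspace-CUSUM, which accumulates the energy $(\hat u_t^\intercal x_t)^2$ of each sample $x_t\in\mathbb R^k$ along an estimated direction. In their analysis, its delay at average run length (ARL) $\gamma$ exceeds that of the oracle CUSUM, which knows the direction, by a term of order $\sqrt{\log\gamma}$.

This statistic takes one number from each sample. The other $k-1$ coordinates serve only to steer $\hat u_t$. We ask how small the excess delay can be made, and how many of those coordinates are needed. The question also arises physically when an array has fewer receiver chains than sensors.

For complete observations, the multi-rank extension [2] and the window-limited CUSUM [3] also have square-root remainders, while [4] aggregates several window lengths. A cost of $\frac12\log\log\gamma$ nats per unknown parameter is classical for mixture rules in exponential families [5, 6], and simpler schemes reach this order [7, 8]. For partial observations, sketched subspace detection appears in [9]. Change detection with controlled sensing is analyzed to first order in [10, 11, 12]. In bandit problems, one energy measurement per round gives square-root regret [13], and additional queries can make the regret logarithmic [14].

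In this paper we determine the minimax excess for a rank-$r$ Gaussian signal with known strengths, in fixed dimension, when $m>r$ measurements are steered freely. In nats, it equals
$$
\frac12\Big(\frac{r(k-r)^2}{m-r}+p_0\Big)\log\log\gamma+O(1),
$$
where $p_0$ counts the pairs of unequal signal strengths. At $m=k$ this is the classical half-dimension coefficient. The main contribution is the range $r<m<k$, where we know of no earlier second-order bound. The lower bound covers all sensing policies and stopping rules, and a window-free Subspace-CUSUM attains it. The same proofs show that the condition $m>r$ cannot be relaxed.

Section 2 formulates the problem and Section 3 describes the procedure. Section 4 gives the matching bounds, and Section 5 evaluates them. The longer proofs are in the Appendix.

## 2. Subspace change-point detection with $m$ measurements

We normalize the noise power to one and fix $1\le r<k$ and $\rho_1\ge\dots\ge\rho_r>0$. For $U=[u_1,\dots,u_k]\in SO(k)$, let $f_U$ be the density of $\mathcal N(0,I_k+\sum_{i\le r}\rho_iu_iu_i^\intercal)$, and let $f_\infty$ be that of $\mathcal N(0,I_k)$. The samples are independent, with
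$$
x_t\sim f_\infty\quad(t\le\tau),\qquad x_t\sim f_U\quad(t>\tau),
$$
where $\tau\ge0$ and $U$ are unknown. The model of [1] is $r=1$. The log-likelihood ratio and its post-change mean are
$$
\ell(U,x)=\frac12\sum_{i\le r}\Big[\frac{\rho_i(u_i^\intercal x)^2}{1+\rho_i}-\log(1+\rho_i)\Big],\qquad 
\mathsf I=\frac12\sum_{i\le r}\big[\rho_i-\log(1+\rho_i)\big].
$$

An *$m$-measurement procedure* observes only $V_tx_t$ at time $t$. Here $V_t$ is an $\mathcal F_{t-1}$-measurable orthogonal projection of rank $m\le k$, and $\mathcal F_t$ is generated by the observations and the independent randomization up to time $t$. Any $m$ linear measurements are a function of such a projection. The alarm is a stopping time $T\geq1$, and we let the sensing continue after $T$.

The worst-case expected detection delay (EDD) of Lorden [15] and its minimax value are
$$
\mathrm{EDD}(T)=\sup_{U,\tau}\operatorname*{ess\,sup}\mathbb E_{\tau,U}[(T-\tau)^+\mid\mathcal F_\tau],\qquad
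\mathsf D_m(\gamma)=\inf_{\mathbb E_\infty T\ge\gamma}\mathrm{EDD}(T),
$$
where the infimum is over $m$-measurement procedures. The oracle CUSUM with threshold $b$ has ARL at least $e^b$ [15]. At ARL $\gamma$ its delay is $\mathsf I^{-1}\log\gamma+O(1)$ [16].

Put $\lambda_i=1+\rho_i$ for $i\le r$ and $\lambda_i=1$ for $i>r$. Let $\mathcal A$ be the set of pairs $i<l$ with $\lambda_i\ne\lambda_l$. It has $p=r(k-r)$ *outer* pairs, with $i\le r<l$, and $p_0$ *inner* pairs, with $l\le r$. Set
$$
q=r(m-r),\qquad \nu=p_0+p^2/q\quad(\text{when } m>r).
$$
The positive constants $C,c,\eta$ may change from line to line. They, and all $O(\cdot)$ terms, depend only on $k,r,m$ and the $\rho_i$.

## 3. Probing Subspace-CUSUM

We first choose coordinates in which the Fisher information is the identity. For $z\in\mathbb R^{\mathcal A}$ let
$$
A(z)=\sum_{(i,l)\in\mathcal A}z_{il}\frac{\sqrt{\lambda_i\lambda_l}}{\lambda_i-\lambda_l}(e_le_i^\intercal-e_ie_l^\intercal).
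$$
For a function $F$ on $SO(k)$, write $\nabla F(U)=(\partial_\alpha F(U))_{\alpha\in\mathcal A}$ for the gradient of $F(Ue^{A(z)})$ at $z=0$. The score $s(U,x)=\nabla\ell(U,x)$ has components
$$
s_{il}(U,x)=(u_i^\intercal x)(u_l^\intercal x)/\sqrt{\lambda_i\lambda_l},
$$
which are orthonormal under $f_U$. Using an estimate $\hat U$ in $\ell$ lowers the post-change drift by
$$
\kappa(U,\hat U)=\mathrm{KL}(f_U\|f_{\hat U})=\mathsf I-\mathbb E_U\,\ell(\hat U,x).
$$

**Lemma 1.** *Let $\kappa=\kappa(U,\hat U)$. Choose either argument, and let $\kappa(z)$ be the value after multiplying it on the right by $e^{A(z)}$. Uniformly in $U,\hat U,z$,*
$$
\|\nabla\kappa\|^2=2\kappa+O(\kappa^{3/2}),\qquad
\kappa(z)=\kappa+z^\intercal\nabla\kappa+\tfrac12z^\intercal Hz+O(\|z\|^3),
$$
*where $H=I+O(\sqrt\kappa)$. Moreover, $f_U=f_{\hat Ue^B}$ for a skew-symmetric $B$ with $\|B\|\le C\sqrt\kappa$.*

*Proof.* See the Appendix. ∎

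The procedure works in *runs*. A run starts with a uniformly random $\hat U$ and consists of blocks $j=1,2,\dots$. Block $j$ has $j$ samples, during which $\hat U$ is frozen. At each time we form a matrix $\hat U_t$ and a gradient estimate $G_t$.

- **If $m>r$**, take $\hat U_t=\hat U$ and let $\hat P$ project onto its first $r$ columns. Let $W_t$ project onto a fresh, uniformly random $(m-r)$-dimensional subspace orthogonal to these columns. Sense with $V_t=\hat P+W_t$ and set
$$G_t=s\big(\hat U,\ \hat Px_t+\tfrac pq W_tx_t\big).$$
- **If $m=r$**, draw a fresh uniform unit vector $v_t\in\mathbb R^{\mathcal A}$ and take $\hat U_t=\hat Ue^{A(v_t)/\sqrt j}$. Sense along the first $r$ columns of $\hat U_t$ and set
$$G_t=|\mathcal A|\sqrt j\,\big(\ell(\hat U_t,x_t)-\mathsf I\big)v_t.$$

In both cases $\ell_t=\ell(\hat U_t,x_t)$ is observable. Let $\bar\ell$ and $\bar G$ be the averages over the block. The block *passes* if
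$$
\bar\ell\ge\mathsf I-j^{-1/4}. \tag{1}
$$
In that case $\hat U$ is replaced by $\hat Ue^{A(2\bar G/j)}$ and block $j+1$ begins. Otherwise the block *fails* and a new run starts. Restarts do not reset the detection statistic:
$$
\mathcal S_0=0,\qquad \mathcal S_t=(\mathcal S_{t-1})^++\ell_t,\qquad \mathcal T=\inf\{t>0:\mathcal S_t\ge b\}.
$$
For $r=1$ this is, up to scale, the recursion of [1] with the oracle's drift constant and a different estimate.

The update is a natural-gradient [17] form of Oja's rule [18]. Measuring along the current estimate and along random orthogonal probes has been used for subspace estimation in [19, 20]. The gradient for $m=r$ is a one-measurement estimate as in [21].

Test (1) protects the worst-case delay. A run that has reached block $j$ is slow to correct a wrong estimate, but it has already raised $\mathcal S_t$ by about $\mathsf Ij^2/2$. This gain exceeds the cost of discovering the error.

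**Lemma 2.** *Consider a block $j$ lying wholly after the change. Condition on the past and on its estimate $\hat U$, before its probes are drawn. Put $\kappa=\kappa(U,\hat U)$ and $\kappa'=\kappa(U,\hat Ue^{A(2\bar G/j)})$. For a suitable constant $C_0$ and $\theta_j=(\frac j{j+1})^4(1+C_0j^{-9/8})$,*
$$
\mathbb P(\mathrm{fail})\le4\sqrt j\,\kappa^2+Cj^{-4}, \tag{2}
$$
$$
\mathbb E[\kappa';\mathrm{pass}]\le\theta_j\min(\kappa,2j^{-1/4})+\varepsilon_j, \tag{3}
$$
$$
\mathbb E[\kappa'^2;\mathrm{pass}]\le\theta_j\kappa^2+Cj^{-3}. \tag{4}
$$
*Here $\varepsilon_j=2\nu j^{-3}+Cj^{-25/8}$ if $m>r$, and $\varepsilon_j=Cj^{-2}$ if $m=r$.*

*Proof.* See the Appendix. ∎

## 4. Asymptotic analysis

### 4.1. Asymptotic performance

**Proposition 1.** *For $m\ge r$ and every $b>0$, the null distribution of $\mathcal T$ is that of the oracle CUSUM with threshold $b$. With $b=\log\gamma$, we have $\mathbb E_\infty\mathcal T\ge\gamma$ and, for large $\gamma$,*
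$$
\mathsf I\cdot\mathrm{EDD}(\mathcal T)\le\log\gamma+
\begin{cases}\frac\nu2\log\log\gamma+C,&m>r,\\ C\sqrt{\log\gamma},&m=r.\end{cases}
$$

*Proof.* See the Appendix. ∎

### 4.2. Lower bound and asymptotic optimality

The usual change-of-measure argument selects a time window with small false-alarm probability. It loses a term of order $\log\log\gamma$, which is the size of the term we seek. To avoid this loss we must locate $\tau$ to within a constant, although the projections may miss the signal for a long time. We therefore reveal, for the analysis only, the total energy of some samples. This locates $\tau$ and adds almost no information about $U$.

Let $\zeta_t$ equal $\|x_t\|^2$ or a blank symbol, according to an independent fair coin, and put $y_t=(V_tx_t,\zeta_t)$. Let $g_U(y_t)$ be the post- to pre-change likelihood ratio of $y_t$ given $V_t$. With $dU$ the Haar probability measure, define
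$$
L_{j,t}=\int\prod_{l=j+1}^tg_U(y_l)\,dU.
$$

Fix any procedure with $\Gamma=\mathbb E_\infty T\ge\gamma$. By truncating $T$ we may assume $\Gamma<\infty$. Define a probability $\mathbb Q$ as follows:

1. Draw $\tau=j\ge0$ with probability $\mathbb P_\infty(T>j)/\Gamma$, as in [22].
2. Independently, draw $U$ from Haar measure.
3. Draw the data from $\mathbb P_{\tau,U}(\cdot\mid T>\tau)$.

With $\Delta=T-\tau$, we have $\mathrm{EDD}(T)\ge\mathbb E_{\mathbb Q}\Delta$. The evidence lost in the first $t$ post-change samples, and the Fisher information collected from them, are
$$
R_t=t\mathsf I-\mathbb E_{\mathbb Q}\log L_{\tau,\tau+t},\qquad
J_\alpha(t)=\mathbb E_{\mathbb Q}\Big(\sum_{l=1}^t\partial_\alpha\log g_U(y_{\tau+l})\Big)^2.
$$
The next three lemmas are proved in the Appendix. The first converts lost evidence into delay.

**Lemma 3.** *The sequence $R_t$ is nondecreasing, with $R_0=0$. For a sufficiently small $c$ and $n=\lfloor c\log\gamma\rfloor$,*
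$$\mathsf I\,\mathbb E_{\mathbb Q}\Delta\ge\log\gamma+R_n-C.$$

The second says that a policy can collect more than $q$ units of outer information per sample only by losing evidence.

**Lemma 4.** *If $m<r$, then $R_t\ge ct$. If $m\ge r$, then $J_\alpha(t)\le t$ for every $\alpha$, and*
$$\sum_{\alpha\ \mathrm{outer}}J_\alpha(t)\le\big(\sqrt{qt}+C\sqrt{R_t}\big)^2.$$

The third says that missing information forces a further loss of evidence.

**Lemma 5.** *If $0<h\le\min\{1,\sum_\alpha1/J_\alpha(t)\}$, where $1/0=\infty$, then*
$$R_{t+1}-R_t\ge h/2-Ch^{1+\eta}.$$

Together with Proposition 1, these give the main result.

**Theorem 1.** *Fix $1\le r<k$, $1\le m\le k$ and known strengths $\rho_1,\dots,\rho_r>0$. As $\gamma\to\infty$:*

*(i) If $m>r$, then*
$$\mathsf I\,\mathsf D_m(\gamma)=\log\gamma+\frac12\Big(\frac{r(k-r)^2}{m-r}+p_0\Big)\log\log\gamma+O(1).$$

*(ii) If $m=r$, then $\mathsf I\,\mathsf D_m(\gamma)=\log\gamma+\Theta(\sqrt{\log\gamma})$.*

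*(iii) If $m<r$, then $\mathsf I\,\mathsf D_m(\gamma)\ge(1+c)\log\gamma$ for large $\gamma$.*

*Proof.* The upper bounds are Proposition 1. By Lemma 3, it remains to bound $R_n$ from below. Part (iii) is immediate from Lemma 4. For $m\ge r$, Lemma 4 and the Cauchy–Schwarz inequality give
$$
\sum_\alpha\frac1{J_\alpha(t)}\ge\frac{p_0}t+\frac{p^2}{(\sqrt{qt}+C\sqrt{R_t})^2},\qquad t\ge1. \tag{5}
$$

If $m=r$, then $q=0$. For $1\le t<n$, apply Lemma 5 with $h=c/(1+R_n)$ and $c$ small. It gives $R_{t+1}-R_t\ge h/4$. Hence $R_n(1+R_n)\ge c(n-1)/4$, which proves (ii).

If $m>r$, let $t_0$ be the largest $t\in[1,n]$ with $R_t\ge\frac\nu2\log t$. It exists because $R_1\ge0$. For $t_0<t<n$, the right side of (5) is at least $\nu/t-Ct^{-5/4}$. Lemma 5 for large $t$, and monotonicity for bounded $t$, give
$$R_{t+1}-R_t\ge\frac\nu{2t}-Ct^{-1-\eta}.$$
Summing, we obtain $R_n\ge\frac\nu2\log t_0+\frac\nu2\log\frac n{t_0+1}-C\ge\frac\nu2\log n-C$. This proves (i). ∎

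The lower bounds use only $\mathbb E_{\mathbb Q}\Delta$. The theorem therefore also holds for the conditional delay $\sup_\tau\mathbb E_{\tau,U}[T-\tau\mid T>\tau]$, whether it is maximized or averaged over $U$. We have not identified the constant in (ii).

## 5. Numerical examples

For the parameters simulated in [1], namely $k=5$, $r=1$ and $\rho_1=1$, we have $\mathsf I\approx0.1534$. Theorem 1 gives the following excess delays, in samples, up to additive constants.

| $m$ | Minimax excess delay |
|---|---|
| 1 | $\Theta(\sqrt{\log\gamma})$ |
| 2 | $\approx 52.1\log\log\gamma$ |
| 3 | $\approx 26.1\log\log\gamma$ |
| 4 | $\approx 17.4\log\log\gamma$ |
| 5 | $\approx 13.0\log\log\gamma$ |

These entries evaluate the theorem and are not simulations. Our additive constants may grow rapidly with $k$, so we make no claim about moderate ARLs or growing dimension.

## A. Appendix

### Proof of Lemma 1

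By rotation invariance, take the argument being varied to be the identity. The possible covariance matrices form a compact manifold of dimension $|\mathcal A|$. Since the scores are orthonormal, $z\mapsto f_{e^{A(z)}}$ is a chart near $0$ with Fisher matrix $I$ at $0$. The divergence between points with coordinates $z$ and $z'$, in either order, is thus smooth with second-order Taylor polynomial $\frac12\|z-z'\|^2$.

If $\kappa$ is small, the other argument has a small coordinate $z'$. Then
$$\kappa=\tfrac12\|z'\|^2+O(\|z'\|^3),\qquad \nabla\kappa=-z'+O(\|z'\|^2),\qquad H=I+O(\|z'\|).$$
Using the chart at $\hat U$, we may take $B=A(z')$. If $\kappa$ is bounded away from zero, the claims on $\nabla\kappa$, $H$ and $B$ follow because $SO(k)$ is compact and connected. Finally, compactness bounds the third derivative of $a\mapsto\kappa(az)$ by $C\|z\|^3$ for all $a$. ∎

### Proof of Lemma 2

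Within the block, the pairs $(\ell_t,G_t)$ are conditionally i.i.d. Gradients of $\kappa$ are taken in $\hat U$.

Suppose $m>r$. The inner scores depend only on $\hat Px$, the outer scores are linear in $(I-\hat P)x$, and $\mathbb EW_t=\frac qp(I-\hat P)$. Hence $\mathbb EG_t=\mathbb E_Us(\hat U,x)=-\nabla\kappa$, and
$$
\mathbb E\|G_t\|^2=\sum_{\rm inner}\mathbb E_Us_\alpha(\hat U,x)^2+\frac pq\sum_{\rm outer}\mathbb E_Us_\alpha(\hat U,x)^2=\nu+O(\sqrt\kappa).
$$
The last step uses the final assertion of Lemma 1. Also $\mathbb E\|G_t\|^4\le C$.

Suppose $m=r$. Expand $\kappa(U,\hat U_t)$ by Lemma 1 and use the symmetry $v_t\mapsto-v_t$. This gives
$$\mathbb EG_t=-\nabla\kappa+O(1/j),\qquad \mathbb E\kappa(U,\hat U_t)=\kappa+O(1/j).$$
Here $\mathbb E\|G_t\|^4\le Cj^2$.

In both cases, moment bounds for independent sums give $\mathbb E\|\bar G\|^4\le C$ and $\mathbb E|\bar\ell-\mathsf I+\kappa|^{16}\le Cj^{-8}$. Therefore
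$$\mathbb P\big(|\bar\ell-\mathsf I+\kappa|>\tfrac12j^{-1/4}\big)\le Cj^{-4}.$$
This proves (2) when $\kappa\le\frac12j^{-1/4}$, and otherwise (2) is trivial. If $\kappa>2j^{-1/4}$, the block passes with probability at most $Cj^{-4}$, so (3) and (4) hold because $\kappa'$ is bounded.

Now let $\kappa\le2j^{-1/4}$. We drop the restriction to passing and put $Z=2\bar G/j$. For $m>r$,
$$
\begin{aligned}
\mathbb EZ^\intercal\nabla\kappa&=-\tfrac4j\kappa\big(1+O(j^{-1/8})\big),\\
\mathbb E\|Z\|^2&\le C\kappa j^{-2}+4(\nu+Cj^{-1/8})j^{-3},\\
\mathbb E\|Z\|^3&\le Cj^{-3}(\kappa^{3/2}+j^{-3/2}).
\end{aligned}
$$
For $m=r$, the first line holds with an extra $O(j^{-2})$, and the other two moments are $O(j^{-2})$. In both cases Lemma 1 yields
$$\mathbb E\kappa'\le(1-4/j+Cj^{-9/8})\kappa+\varepsilon_j\le\theta_j\kappa+\varepsilon_j,$$
which proves (3).

Lemma 1 and the boundedness of $\kappa'$ also give $|\kappa'-\kappa|\le C(\sqrt\kappa\|Z\|+\|Z\|^2)$. Thus $\operatorname{Var}\kappa'\le C\kappa j^{-2}+Cj^{-4}$, and
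$$\mathbb E\kappa'^2\le\theta_j^2\kappa^2+C\kappa j^{-2}+Cj^{-4}\le(\theta_j^2+1/j)\kappa^2+Cj^{-3}.$$
For large $j$ we have $\theta_j^2+1/j\le\theta_j$. The remaining $j$ are absorbed in $C$, which proves (4). ∎

### Proof of Proposition 1

Under $\mathbb P_\infty$, the vector $\hat U_t^\intercal x_t$ is standard normal given $\mathcal F_{t-1}$. The $\ell_t$ are therefore i.i.d. with the law of the oracle's increments. This proves the statements about false alarms. For the delay we use
$$
\prod_{l=i}^{j-1}\theta_l\le(1+Ci^{-1/8})(i/j)^4,\qquad j\ge i. \tag{6}
$$

*Step 1: restarts.* Suppose that, after the change, a run enters block $i$ with error $\kappa$. By (4) and (6), the expected squared error at block $j$, restricted to the event that the run reaches it, is at most $C\kappa^2(i/j)^4+Cj^{-2}$. Let $K\le\infty$ be the index of the block at which the run fails. By (2),
$$
\mathbb P(K=j)\le C\big(\kappa^2i^4j^{-7/2}+j^{-3/2}\big),\qquad j\ge i.
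$$
It follows that
$$
\mathbb E[1+\log K;\,K<\infty]\le Ci^{7/4},\qquad \mathbb P(K<\infty)\le C(\kappa^2i^{3/2}+i^{-1/2}). \tag{7}
$$
Fix $i_*$ so that the last bound is at most $\frac12$ when $i=i_*$ and $\kappa\le1/i_*$.

Let $M>0$ solve $\ell(U,Mu_1)=\mathsf I$. If $x_t$ equals $M$ times the first column of $\hat U_t$, then $\ell_t=\mathsf I$ and $G_t=0$. With probability bounded away from zero, a new run starts close to $U$ and all samples in its first $i_*-1$ blocks are close to these values. By continuity, it then enters block $i_*$ with $\kappa\le1/i_*$. So every new post-change run lasts forever with conditional probability at least some $p_*>0$.

*Step 2: lost drift.* Condition on $\mathcal F_\tau$, on the event $T>\tau$, where $T=\mathcal T$. Let $i$ be the index of the block containing time $\tau+1$. Put $\Delta_n=\min(T-\tau,n)$ and $\kappa_t=\kappa(U,\hat U_t)\ge0$. Call the sum of $\kappa_t$ over a block its *cost*. The block containing $\tau+1$ costs at most $Ci$. We make no assumption about the estimate it produces.

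For the later blocks define
$$
w_j=\sum_{l\ge j}l\prod_{h=j}^{l-1}\theta_h,\qquad \Psi(j,\kappa)=j\kappa+\theta_jw_{j+1}\min(\kappa,2j^{-1/4}).
$$
Then $w_j=j+\theta_jw_{j+1}$, and (6) gives $w_j\le j^2/2+Cj^{15/8}$. Hence
$$0\le\Psi(j,\kappa)\le\min(w_j\kappa,\,Cj^{7/4}).$$
The expected cost of block $j$ is $j\kappa$ if $m>r$, and at most $j\kappa+C$ if $m=r$. By (3),
$$
\mathbb E[\text{cost}]+\mathbb E[\Psi(j+1,\kappa');\mathrm{pass}]\le\Psi(j,\kappa)+c_j, \tag{8}
$$
where $c_j=\nu/j+Cj^{-9/8}$ if $m>r$, and $c_j=C$ if $m=r$. After a failure, the new value of $\Psi$ is at most $C$.

Let $N$ be the number of runs that contain a later block. Step 1 gives $\mathbb EN\le1+1/p_*$. Call a later block *counted* if it starts by time $\tau+\Delta_n$. This event is decided before the block begins, so we may sum (8) over the counted blocks:
$$
\mathbb E\sum_{t=1}^{\Delta_n}\kappa_{\tau+t}\le Ci^{7/4}+C\,\mathbb EN+\mathbb E\sum_{\rm counted}c_j.
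$$

A run that occupies $a$ of these $\Delta_n$ time steps has at most $1+\sqrt{2a}$ counted blocks. If $m=r$, there are therefore at most $N+\sqrt{2N\Delta_n}$ counted blocks in all. If $m>r$, the run that never fails contributes at most $\frac\nu2\log\Delta_n+C$ to $\sum c_j$. Each other run contributes at most $C(1+\log K)$, and by (7) these contributions have total mean at most $Ci^{7/4}+C/p_*$. The Jensen and Cauchy–Schwarz inequalities now give
$$
\mathbb E\sum_{t=1}^{\Delta_n}\kappa_{\tau+t}\le Ci^{7/4}+\varphi(\mathbb E\Delta_n), \tag{9}
$$
where $\varphi(x)=\frac\nu2\log x$ if $m>r$, and $\varphi(x)=C\sqrt x$ if $m=r$.

*Step 3: delay.* Blocks $1,\dots,i-1$ of the run in progress have passed (1), and $\ell_t\ge-C$ always. So, whatever the pre-change data,
$$
\mathcal S_\tau^+\ge\sum_{j<i}j(\mathsf I-j^{-1/4})-Ci\ge\mathsf Ii^2/2-Ci^{7/4}. \tag{10}
$$

Given $\mathcal F_{t-1}$, polar coordinates write $\ell_t+\frac12\sum_l\log\lambda_l$ as $\omega\chi_r^2$, with $0<\omega\le C$ independent of $\chi^2_r$. For all $y\ge0$ we have $\mathbb E(\chi_r^2-y)^+\le C\,\mathbb P(\chi_r^2\ge y)$. Summing over the possible alarm times shows that the mean overshoot is bounded, so $\mathbb E\mathcal S_{\tau+\Delta_n}\le b+C$.

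Finally, $\mathcal S_{\tau+t}\ge\mathcal S_\tau^++\sum_{l=1}^t\ell_{\tau+l}$ for $t\geq1$, and $\mathbb E[\ell_t\mid\mathcal F_{t-1}]=\mathsf I-\kappa_t$ after the change. Optional stopping, (9) and (10) give
$$
\mathsf I\,\mathbb E\Delta_n\le b+C+\big(Ci^{7/4}-\mathsf Ii^2/2\big)+\varphi(\mathbb E\Delta_n)\le b+C+\varphi(\mathbb E\Delta_n).
$$
For $b\geq1$ this implies $\mathbb E\Delta_n\le Cb$, and then $\mathsf I\,\mathbb E\Delta_n\le b+C+\varphi(Cb)$. The bound is uniform in $U$, $\tau$ and the past. Letting $n\to\infty$ finishes the proof. ∎

### Proof of Lemma 3

Let $\mathcal K_t$ be generated by $\tau$ together with the variables $y_l$ and the randomization up to time $\tau+t$. Under $\mathbb Q$, the matrix $U$ is Haar distributed and independent of $\mathcal K_0$. Hence $L_{\tau,\tau+t}/L_{\tau,\tau+t-1}$ is the likelihood ratio of the predictive law of $y_{\tau+t}$ given $\mathcal K_{t-1}$, relative to its null law.

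Write the divergence between these laws as $\mathsf I-\varrho_t$. Convexity and data processing give $0\le\varrho_t\le\mathsf I$. Thus $R_n=\sum_{t\le n}\mathbb E_{\mathbb Q}\varrho_t$ is nondecreasing.

We may assume $\mathbb E_{\mathbb Q}\Delta<\infty$. The increments of $\log L$ have conditional absolute means at most $\mathsf I+2$, so optional stopping gives
$$
\begin{aligned}
\mathsf I\,\mathbb E_{\mathbb Q}\Delta&=\mathbb E_{\mathbb Q}\log L_{\tau,T}+\mathbb E_{\mathbb Q}\sum_{t\le\Delta}\varrho_t\\
&\ge\mathbb E_{\mathbb Q}\log L_{\tau,T}+R_n-n\mathsf I\,\mathbb Q(\Delta\le n).
\end{aligned} \tag{11}
$$

*Early stopping.* For $\eta<1/\rho_1$, the moment $\mathbb E_\infty(f_U/f_\infty)^{1+\eta}$ is finite. Jensen's inequality then gives $\mathbb E_{\mathbb Q}L_{\tau,\tau+n}^\eta\le C^n$. Splitting according to whether $L_{\tau,\tau+n}\le\sqrt\gamma$,
$$
\mathbb Q(\Delta\le n)\le\frac{\sqrt\gamma}\Gamma\sum_j\mathbb P_\infty(j<T\le j+n)+C^n\gamma^{-\eta/2}\le\frac n{\sqrt\gamma}+C^n\gamma^{-\eta/2}.
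$$
For $n=\lfloor c\log\gamma\rfloor$ with $c$ small, the last term of (11) is therefore bounded.

*Locating the change.* The post-change law of $\zeta_t$ differs from its null law and does not depend on $U$ or on the sensing. Let $\Lambda_t$ be its likelihood ratio, and put
$$\beta=\mathbb E_\infty\Lambda_t^{1/2}=\mathbb E_{0,U}\Lambda_t^{-1/2}<1.$$
Define a probability vector on $\{0,\dots,T-1\}$ by $\pi_j\propto\prod_{l=j+1}^T\Lambda_l$.

Under $\mathbb Q$, the pair consisting of $\tau$ and the record up to $T$ has density $\Gamma^{-1}L_{j,T}\mathbf 1\{j<T\}$ relative to counting measure times $\mathbb P_\infty$. Its divergence from the probability with density $\pi_j$ is nonnegative. Hence
$$
\mathbb E_{\mathbb Q}\log L_{\tau,T}\ge\log\Gamma+\mathbb E_{\mathbb Q}\log\pi_\tau\ge\log\gamma-2\log\mathbb E_{\mathbb Q}\pi_\tau^{-1/2}. \tag{12}
$$
Let $Y_0=0$ and $Y_t=(1+Y_{t-1})\Lambda_t^{1/2}$. By subadditivity of the square root,
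$$
\pi_\tau^{-1/2}\le Y_\tau+\sum_{j\ge\tau}\prod_{l=\tau+1}^j\Lambda_l^{-1/2}.
$$
The sum has $\mathbb Q$-mean $1/(1-\beta)$. For the first term, note that
$$\mathbb E_\infty[Y_t;T>t]\le\beta\,\mathbb E_\infty[1+Y_{t-1};T>t-1].$$
Summing over $t\le t_1$ and letting $t_1\to\infty$ gives
$$\mathbb E_{\mathbb Q}Y_\tau=\Gamma^{-1}\sum_t\mathbb E_\infty[Y_t;T>t]\le\frac{\beta}{1-\beta}.$$
The right side of (12) is thus at least $\log\gamma-2\log\frac{1+\beta}{1-\beta}$. Substituting in (11) proves the lemma. ∎

### Proof of Lemma 4

Fix a projection $V$ and put $d(U,V)=\sum_{i\le r}\|(I-V)u_i\|^2$.

*Evidence.* Let $\rho_1'\ge\dots\ge\rho_r'$ be the leading eigenvalues of $V(\sum_i\rho_iu_iu_i^\intercal)V$. Interlacing gives $0\le\rho_i'\le\rho_i$, and taking traces gives $\sum_i(\rho_i-\rho_i')\ge\rho_rd$.

The divergence of $Vx$ from its null law is $\sum_i\iota(\rho_i')$, where $\iota(a)=\frac12(a-\log(1+a))$. By convexity $\iota(\rho_i')\le\iota(\rho_i)\rho_i'/\rho_i$, so this divergence is at most $\mathsf I-cd$. Since $\zeta$ is blank with probability $\frac12$, the divergence of $y$ is at most $\mathsf I-cd/2$. Averaging over the posterior of $U$ and using convexity of the divergence, we get
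$$
R_t\ge c\sum_{l=1}^t\mathbb E_{\mathbb Q}\,d(U,V_{\tau+l}). \tag{13}
$$
Because $d\ge r-m$, this settles the case $m<r$.

*Fisher information.* Let $m\ge r$. The score of $y$ is $\mathbb E_U[s_\alpha(U,x)\mid y]$, whose variance is at most one. Given $U$, successive scores are martingale differences, so their variances add. Thus $J_\alpha(t)\le t$.

Replacing $y$ by $y^*=(Vx,\|x\|^2)$ can only increase these variances. Let $\mathcal J(U)$ be the sum over outer pairs of the score variances for $y^*$. We claim that
$$
\sqrt{\mathcal J(U)}\le\sqrt q+C\sqrt{d(U,V)}. \tag{14}
$$

First let $d=0$. Then $(I-V)x$ is isotropic and independent of $Vx$, so it has mean zero given $y^*$. The score of an outer pair $(i,l)$ is therefore $(u_i^\intercal x)(u_l^\intercal Vx)/\sqrt{\lambda_i}$, with variance $\|Vu_l\|^2$. These variances sum to $r(m-r)=q$.

In general, $\sqrt{\mathcal J(U)}$ is the $L^2(\mathbb P_\infty)$ norm of $(2\partial_\alpha\sqrt{g_U^*})_{\alpha\ \rm outer}$, where $g_U^*=\mathbb E_\infty[e^{\ell(U,x)}\mid y^*]$. Since $y^*$ determines $\|x\|$, the first and second derivatives of $g_U^*$ in $U$ are bounded by $C\|x\|^2g_U^*$ and $C(1+\|x\|^4)g_U^*$, respectively. The second derivatives of $\sqrt{g_U^*}$ are then bounded by $C(1+\|x\|^4)\sqrt{g_U^*}$, which has bounded $L^2$ norm. So $\sqrt{\mathcal J}$ is Lipschitz in $U$.

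Now $d$ is the sum of the squared sines of the principal angles between $\operatorname{span}(u_1,\dots,u_r)$ and the range of $V$. Rotating through these angles moves $U$ by at most $C\sqrt d$ and makes $d=0$. This proves (14). Summing over time, Minkowski's inequality and (13) give the stated bound. ∎

### Proof of Lemma 5

Let $\bar f$ be the mixture of the densities $f_U$ under the posterior given $\mathcal K_t$, and put $F(U)=\mathrm{KL}(f_U\|\bar f)$. By data processing,
$$
\varrho_{t+1}\ge\mathsf I-\mathrm{KL}(\bar f\|f_\infty)=\mathbb E_{\mathbb Q}[F(U)\mid\mathcal K_t]. \tag{15}
$$
Let $\hat U$ be a $\mathcal K_t$-measurable minimizer of the continuous function $F$. Write $\kappa=\kappa(U,\hat U)$, with derivatives now taken in $U$.

*Step 1: from prediction to estimation.* Put $\xi=\log(f_{\hat U}/\bar f)$, so that $F(U)=\kappa+\int\xi f_U$. All the covariance matrices have the same determinant and dominate $I_k$, which gives $|\xi(x)|\le\|x\|^2/2$. By Pinsker's inequality,
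$$\int|\xi|f_{\hat U}\le F(\hat U)+\sqrt{2F(\hat U)}\le C\sqrt{F(U)}.$$
Fix $0<\eta_0<1/\lambda_1$. The functions $(1+\|x\|^6)f_{U'}/f_{\hat U}$ are bounded in $L^{1/(1-\eta_0)}(f_{\hat U})$, uniformly in $U'$. Hölder's inequality therefore gives
$$
\sup_{U'}\int|\xi|(1+\|x\|^4)f_{U'}\le C\Big(\int|\xi|f_{\hat U}\Big)^{\eta_0}\le CF(U)^\eta.
$$

Take $B$ from Lemma 1 and consider $a\mapsto\int\xi f_{\hat Ue^{aB}}$. At $a=0$ it equals $F(\hat U)\ge0$. Its derivative there vanishes, because $\hat U$ minimizes both $F$ and $\kappa(\cdot,\hat U)$. Its second derivative is bounded in absolute value by $C\|B\|^2F(U)^\eta$. Setting $a=1$ gives $F(U)\ge\kappa(1-CF(U)^\eta)$. Treating $F(U)\ge\epsilon$ and $F(U)<\epsilon$ separately, we obtain
$$
F(U)\ge(1-C\epsilon^\eta)\min(\kappa,\epsilon),\qquad0<\epsilon\le1. \tag{16}
$$

*Step 2: a truncated van Trees argument (cf. [23]).* We may assume $h$ is small, since otherwise the lemma follows from $R_{t+1}\ge R_t$. Put $\epsilon=\sqrt h$ and $\bar\kappa=\mathbb E_{\mathbb Q}\min(\kappa,\epsilon)$. By (15) and (16), it suffices to prove
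$$
\bar\kappa\ge\tfrac h2(1-Ch^{1/4}). \tag{17}
$$
We may thus assume $\bar\kappa\le h$.

Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. Set $\phi_\alpha=\psi(\kappa/\epsilon)\,\partial_\alpha\kappa$. By Lemma 1,
$$\sum_\alpha\phi_\alpha^2\le2(1+C\sqrt\epsilon)\min(\kappa,\epsilon).$$
The same lemma shows that $\partial_\alpha\phi_\alpha\ge1-C\sqrt\epsilon$ when $\kappa\le\epsilon/2$, and that $|\partial_\alpha\phi_\alpha|\le C$ everywhere. Since $\mathbb Q(\kappa>\epsilon/2)\le2\bar\kappa/\epsilon\le2\sqrt h$,
$$\mathbb E_{\mathbb Q}\,\partial_\alpha\phi_\alpha\ge1-Ch^{1/4}.$$

For fixed data, invariance of Haar measure gives $\int\partial_\alpha\big(\phi_\alpha\prod_{l\le t}g_U(y_{\tau+l})\big)dU=0$. Integrating over the data and applying Cauchy–Schwarz,
$$(1-Ch^{1/4})^2\le(\mathbb E_{\mathbb Q}\,\partial_\alpha\phi_\alpha)^2\le J_\alpha(t)\,\mathbb E_{\mathbb Q}\phi_\alpha^2.$$
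In particular $J_\alpha(t)>0$. Dividing by $J_\alpha(t)$ and summing over $\alpha$ gives
$$(1-Ch^{1/4})^2\,h\le2(1+Ch^{1/4})\,\bar\kappa,$$
which proves (17). ∎
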